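# Attracting Cycles and Stable Slow Convergence of the Self-Adaptive Stepsize for Split Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the self-adaptive proximal algorithm for split variational inclusions when it is applied to a linear equation. Its stepsize is then Polyak's stepsize multiplied by a parameter $\rho\in(0,4)$. For $\rho<2$, experiments and the instability of known slow trajectories suggest that it accelerates for almost all data. We disprove this. For every $\rho\neq2$ we construct an attracting cycle of the normalized residual. In every dimension $N\ge3$, it yields open sets of problems, with arbitrarily large condition number $\kappa$, on which halving the error takes order $\kappa$ iterations, as it does for a fixed stepsize. The bound survives small step-to-step changes of $\rho$ and a safeguard term that is small relative to the squared gradient norm. For suitable open sets of large matrices, it holds with probability exponentially close to one over Gaussian right-hand sides. On open sets of inconsistent problems and starting points, the iterates converge to a cycle that misses the least-squares solution. The constants are independent of $\kappa$, but they are not explicit.

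**Keywords:** split variational inclusion problem; self-adaptive stepsize; Polyak stepsize; attracting cycle; lower bound

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $B_1,B_2$ be maximal monotone operators on $H_1,H_2$. Write $J^B_\beta=(I+\beta B)^{-1}$. The split variational inclusion problem (SVIP) of Moudafi [1] asks for $x^*$ with
$$0\in B_1(x^*),\qquad 0\in B_2(Ax^*).$$
Byrne et al. [2] solved it with a fixed stepsize $\gamma\in(0,2/\|A\|^2)$. In 2019, Suantai, Kesornprom and Cholamjiak [3] removed the need to know $\|A\|$ by adapting the stepsize of López et al. [4].

**Algorithm 1** ([3]). With $f(x_n)=\frac12\|(I-J^{B_2}_{\beta_n})Ax_n\|^2$ and $g(x_n)=A^*(I-J^{B_2}_{\beta_n})Ax_n$, put
$$x_{n+1}=J^{B_1}_{\beta_n}\big(x_n-\gamma_ng(x_n)\big),\qquad \gamma_n=\frac{\rho_nf(x_n)}{\|g(x_n)\|^2+\theta_n}.$$

**Theorem 1** ([3]). *If the SVIP has a solution, $\liminf\beta_n>0$, $\inf\rho_n(4-\rho_n)>0$, $\theta_n\in(0,1)$ and $\theta_n\to0$, then $\{x_n\}$ converges weakly to a solution.*

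The experiments in [3] use constant or convergent $\rho_n$. They show Algorithm 1 beating fixed stepsizes, also on noisy data, for which a solution need not exist. This raises two questions. Is the self-adaptive stepsize faster than a fixed one by more than a constant factor, at least for generic data? Does it generically find least-squares solutions of inconsistent problems?

Both questions already arise for $B_1=0$ and $B_2$ the normal cone of a point $b$. Algorithm 1 then becomes
$$x_{n+1}=x_n-\gamma_nA^*r_n,\qquad r_n=Ax_n-b,\qquad \gamma_n=\frac{\rho_n\|r_n\|^2}{2(\|A^*r_n\|^2+\theta_n)}.\tag{1}$$
For $\theta_n=0$ and $\rho_n=1$, this is Polyak's method [5]. For $\theta_n=0$ and $\rho_n=\rho$, the residuals are those of steepest descent for the operator $AA^*$, with the exact step multiplied by $\rho/2$.

For invertible $A$, put $\kappa=\|A\|^2\|A^{-1}\|^2$. The stepsize $1/\|A\|^2$ halves the error in $O(\kappa)$ iterations. Random stepsizes tuned to the spectrum achieve the asymptotic order $\sqrt\kappa$ [6,7]. The case $\rho=2$ of (1) is the classical zigzag of Akaike [8], and we do not treat it. For $\rho<2$, computations show irregular and much faster convergence [9–11]. The closest earlier lower bound is the following.

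**Theorem 2** (He et al. [12]). *Let $\rho_n=\rho\in(0,4)$, $\theta_n=0$ and $\kappa>\max\{4/\rho-1,\rho/(4-\rho)\}$. On a two-dimensional problem with condition number $\kappa$, there is a starting point from which every step of (1) multiplies the error norm by $(\kappa-1)/(\kappa+1)$.*

These starting points form a null set. He et al. also show that the trajectory is unstable for $\rho=1$ and $\kappa>6$. They conclude that the worst case is confined to exact arithmetic.

For inconsistent problems, the fixed stepsize still finds a least-squares solution when one exists [13]. Orabona and D'Orazio [14] showed that Polyak's method with an underestimated optimal value can be repelled by the minimizer, and that it can cycle from particular starting points.

We answer both questions in the negative for every $\rho\in(0,4)\setminus\{2\}$.

- The normalized residual has an attracting cycle for a suitable spectrum $\{0,\lambda,1\}$ (Theorem 3). This is elementary for $\rho>2$. The difficulty lies in the range $\rho<2$.
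- For spectra in three suitable bands, an open set of initial residuals gives $\gamma_n\le K/\|A\|^2$ for all $n$, provided that $\rho_n$ is close to $\rho$ and $\theta_n$ is small relative to $\|A^*r_n\|^2$. Neither this set nor $K$ depends on $\kappa$ (Theorem 4).
- Section 5 derives nonconvergence on open sets of inconsistent problems, and lower bounds for random data.

The normalization of the residual goes back to Akaike. Producing attracting cycles by rescaling near a homoclinic orbit is an idea from the theory of Newhouse, Palis and Takens [15,16]. Lemma 2 separates two invariant curves by means of entire functions, in the spirit of Ushiki [17].

## 2. Preliminaries

Put $\omega=\rho/2$ and $\varepsilon=1-\omega$. Suppose that $AA^*=\operatorname{diag}(0,\lambda,1)$ with $0<\lambda<1$, and that $\rho_n=\rho$ and $\theta_n=0$. Since $r_{n+1}=(I-\gamma_nAA^*)r_n$, the first coordinate of $r_n$ is constant. Dividing the other two coordinates by it gives the map
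$$F_\lambda(y)=\big((1-\gamma\lambda)y_1,\ (1-\gamma)y_2\big),\qquad \gamma=\frac{\omega(1+|y|^2)}{\lambda y_1^2+y_2^2},\qquad y\ne0.\tag{2}$$

A cycle is called *attracting* if the derivative of its period map has spectral radius less than one. The map $F_\lambda$ commutes with sign changes of the coordinates. We therefore allow sign changes inside an "iterate". An attracting fixed point of such an iterate lies on an attracting cycle of $F_\lambda$.

In the coordinates $s=y_2/\sqrt{1+y_1^2}$ and $w=1/(1+y_1^2)$, the map (2) becomes
$$T_\lambda:\quad s'=\frac{s(1-\gamma)}{D},\quad w'=\frac{w}{D^2},\qquad \gamma=\frac{\omega(1+s^2)}{\lambda(1-w)+s^2},\quad D^2=w+(1-w)(1-\gamma\lambda)^2.\tag{3}$$
For $\omega<1$, it extends analytically to the invariant line at infinity $w=0$.

On both coordinate axes, and for every $\lambda$, the map $F_\lambda$ acts as the generalized Boole transformation (see [18])
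$$\varphi(s)=\varepsilon s-\omega/s .$$
For complex $s$ bounded away from zero, bounded $w$ and small $\lambda$, Equation (3) gives
$$s'=\varphi(s)+O(\lambda|1-w||s|),\qquad w'=w(1+O(\lambda)).\tag{4}$$
The point $s_*=\sqrt{\omega/(2-\omega)}$ satisfies $\varphi(s_*)=-s_*$ and $\varphi'(s_*)=1+2\varepsilon$.

We use the following standard facts.

- In an analytic family of planar maps, the local stable and unstable manifolds of a saddle are analytic and depend analytically on the parameter. So does the coordinate that linearizes the map on the unstable manifold [19].
- Compact pieces of the unstable manifold, and attracting cycles, persist under $C^1$ perturbation [16].
- (Poincaré–Miranda [20].) A continuous map from a box in $\mathbb R^3$ to $\mathbb R^3$ has a zero if, for each $i$, its $i$th component has opposite signs on the $i$th pair of faces.

**Lemma 1.** *Let $0<\omega<1$.*

(i) *The iterated preimages under $\varphi$ of any real number are dense in $\mathbb R$.*

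(ii) *There is a function $\psi$, meromorphic on $\mathbb C\setminus\{0\}$, with $\psi(\varepsilon t)=\varphi(\psi(t))$ and $\psi(t)=t+O(1/t)$ at infinity. It has a zero $t_0>0$ such that $\psi'(t_0)>0$ and $0<\psi<\infty$ on $(t_0,\infty)$.*

**Proof.** (i) In the variable $\arctan s$, the map $\varphi$ is a circle map with derivative
$$\frac{\varepsilon s^2+\omega}{\varepsilon^2s^2+\omega^2}\ge\frac1{\max\{\varepsilon,\omega\}}>1 .$$
Hence every arc has an iterate that covers the circle.

(ii) Linearize the odd map $\varphi$ at its repelling fixed point $\infty$, and extend by the functional equation. As $t$ decreases from $+\infty$, the identity $\psi(t)=\varphi(\psi(t/\varepsilon))$ keeps $\psi$ finite and $\psi'$ positive, up to and including the first zero. A zero exists because no orbit of $\varphi$ stays positive. □

**Lemma 2.** *Let $q>1$, and let $E(p)=e_1p+e_2p^2$ have real coefficients with $e_1\ne0$. For complex $\nu\neq q$ with $|\nu|<q^2$, there is a unique entire function $X_\nu$ with $X_\nu(0)=0$ and*
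$$X_\nu(qp)=\nu X_\nu(p)-X_\nu(p)^2+E(p).\tag{5}$$
*Every nondegenerate interval in $(0,1)$ contains a $\nu$ for which $X_\nu(p)/(1+p)$ is unbounded on $[0,\infty)$.*

**Proof.** Equation (5) determines the Taylor coefficients, and $X_\nu'(0)=e_1/(q-\nu)$. Write $X_\nu(p)=X_\nu'(0)p+k(p)$. On a small disc, (5) is a contraction equation for $k$ in the norm $\sup|k(p)/p^2|$, because $|\nu|<q^2$. Equation (5) then extends $X_\nu$ to $\mathbb C$. The solution is jointly holomorphic in $(\nu,p)$.

Suppose that $X_\nu(p)=O(1+p)$ on $[0,\infty)$ for every $\nu$ in a compact interval. Put $Y=X_\nu-\nu/2$ and $a_\nu=\nu^2/4-\nu/2$. Then
$$Y(p)^2=a_\nu+E(p)-Y(qp).\tag{6}$$
Let $M=\sqrt{|E|}$. Choose $p_0$ large, independently of $\nu$. On $[p_0,\infty)$, the function $M$ is large and $M(qp)\le2qM(p)$.

If $|Y(p)|>2M(p)$ for some $p\ge p_0$, then (6) gives
$$|Y(qp)|\ge Y(p)^2/2\ge4q|Y(p)|>2M(qp).$$
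Iterating this contradicts the linear growth of $Y$. Hence $|Y|\le2M$ on $[p_0,\infty)$, and (6) gives $|Y^2-E|\le M^2/2$ there. Thus $E>0$ and $Y$ has constant sign on $[p_0,\infty)$. So $Y$ is a fixed point of one of the two operators
$$Y\longmapsto\pm\sqrt{a_\nu+E(\cdot)-Y(q\,\cdot)} .$$

For large $p_0$ and every complex $|\nu|<q^2$, these operators are contractions of $\{|Y|\le2M\}$ in the norm $\sup_{p\ge p_0}|Y|/M$. Their fixed points are therefore holomorphic in the whole disc $|\nu|<q^2$. One of the two signs occurs for infinitely many $\nu$ in our interval. By the identity theorem, $\nu\mapsto X_\nu(p)$ has a removable singularity at $\nu=q$ for every $p\ge p_0$.

Consequently the entire function $p\mapsto\oint X_\nu(p)\,d\nu$, with the integral taken around $\nu=q$, vanishes identically. But its derivative at $0$ is $-2\pi ie_1\ne0$, a contradiction. □

## 3. Attracting Cycle Result

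**Theorem 3.** *For every $\rho\in(0,4)\setminus\{2\}$, there is $\lambda\in(0,1)$ such that $F_\lambda$ has an attracting cycle in $\mathbb R^2\setminus\{0\}$.*

If $1<\omega<2$, the points $(0,\pm s_*)$ form a cycle at which $DF_\lambda=\operatorname{diag}(1-2\lambda,\,3-2\omega)$. This cycle is attracting. For the rest of this section, let $0<\omega<1$.

We first find a strongly dissipative saddle on the line at infinity. We then show that, for a suitable $\lambda$, its unstable manifold hits the origin. Since $F_\lambda$ throws points near the origin back towards infinity, this closes a loop, and the cycle is found near that loop.

**Lemma 3.** *Fix a sufficiently small $\eta_2>0$. For every large integer $m$ there is a nondegenerate compact interval $I$ of parameters, with $\max I\to0$ as $m\to\infty$, on which the following holds. Let $R$ be $T_\lambda^{m+1}$ followed by $s\mapsto-s$.*

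(a) *$R$ has a saddle $O$ on the line $w=0$. Its multipliers $\nu(\lambda)$ along the line and $q(\lambda)$ across it satisfy $0<\nu(\lambda)<q(\lambda)^{-2}<1$.*

(b) *$O$ attracts a bounded open interval $U$ of this line, with $\overline U\subset(0,\infty)$. Let $\chi(s)=\partial w'/\partial w$ at $(s,0)$. The function*
$$\Pi(s)=\prod_{j\ge0}\frac{\chi(R^j(s))}{q(\lambda)}$$
*is positive and analytic on $U$. It tends either to $0$ at both ends of $U$ or to $\infty$ at both ends.*

(c) *An iterate of $T_\lambda$ maps a segment of the local unstable manifold of $O$ onto an arc in $0<w<1$ whose ends lie on opposite sides of the strip $\Sigma=\{|s-s_*|\le\eta_2\}$. The iterate and the parameter interval of the segment do not depend on $\lambda\in I$.*

**Proof.** *Step 1: one long step and the descent after it.* Put $\lambda=\delta^2$, $s=\delta\xi$, $\xi_0=\sqrt\varepsilon$ and $\zeta=\xi-\xi_0$. Define
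$$\Gamma=\frac{\omega}{1-w+\xi^2},\qquad D_0^2=w+(1-w)(1-\Gamma)^2,\qquad V=\frac{\xi\Gamma}{D_0}.$$
For $(\zeta,w)$ near $0$, Equation (3) gives
$$T_\lambda(\delta\xi,w)=\Big(-\delta^{-1}\big(V+O(\delta^2)\big),\ w\big(D_0^{-2}+O(\delta^2)\big)\Big).$$
The function $V(\xi,0)=\omega\xi/(\varepsilon+\xi^2)$ has a nondegenerate maximum $V_0$ at $\xi_0$. At $(\xi_0,0)$, a direct computation gives
$$D_0^{-2}=q:=\Big(\frac{1+\varepsilon}{2\varepsilon}\Big)^2>1,\qquad \partial_w\log V=\frac{(1+\varepsilon)(3\varepsilon-1)}{8\varepsilon^2}.$$
The last quantity vanishes only for $\varepsilon=1/3$. In that case,
$$3V^2-1=-(2\Gamma-1)\big(2(1-w)\Gamma-1\big)/D_0^2,\tag{7}$$
and the two factors vanish on the curves $\xi^2=\frac13+w$ and $\xi^2=\frac13-\frac w3$.

Write $\delta=\tau\varepsilon^m$, with $\tau$ near $\tau_0=V_0/t_0$. Let $(s_j,w_j)$ be the orbit of $(\varepsilon^{-m}t,w_0)$, with $(t,w_0)$ in a small complex neighbourhood of $(t_0,0)$. By Lemma 1, $|\psi(\varepsilon^{j-m}t)|$ is comparable to $\varepsilon^{j-m}$ for $0\le j<m$. By (4) and induction, the errors $\Delta_j=\varepsilon^{m-j}|s_j-\psi(\varepsilon^{j-m}t)|$ satisfy
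$$\Delta_0=O(\delta^2),\qquad \Delta_{j+1}\le(1+C\varepsilon^{2(m-j)})\Delta_j+C\delta^2 .$$
Hence $s_m=\psi(t)+O(m\delta^2)$ and $w_m=w_0(1+O(m\delta^2))$. Therefore $R$ is given by
$$\delta\zeta'=\Psi:=\psi(V/\tau)-\delta\xi_0+O(m\delta^2),\qquad w'=w\big(D_0^{-2}+O(m\delta^2)\big).\tag{8}$$
This holds on a fixed complex neighbourhood of $(\zeta,w)=(0,0)$. By Cauchy's estimates, the error terms may be differentiated in $(\zeta,w)$.

*Step 2: rescaling.* Let $c=-\psi'(t_0)V_{\xi\xi}(\xi_0,0)/(2\tau_0)>0$, and let $\nu\in(0,q^{-2})$ be chosen below. The function $\psi(V_0/\tau)$ changes sign at $\tau_0$. We can therefore choose $\tau=\tau_m\to\tau_0$ with $\Psi(0,0)=a_\nu\delta^2/c$, where $a_\nu=\nu^2/4-\nu/2$. Note that $\partial_\zeta\Psi(0,0)=O(m\delta^2)$. If $\varepsilon=1/3$, then also $\partial_w\Psi(0,0)=O(m\delta^2)$.

Put $\zeta=\delta Y/c$ and $w=\delta^\iota p$, where $\iota=2$ if $\varepsilon\ne1/3$ and $\iota=1$ if $\varepsilon=1/3$. By Taylor's formula, (7) and (8), as $m\to\infty$ the map $R$ converges locally uniformly on $\mathbb C^2$. The limit has $p'=qp$ and
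$$Y'=a_\nu-Y^2+e_1p\quad(\varepsilon\ne\tfrac13),\qquad Y'=a_\nu-(Y-3dp)(Y+dp)\quad(\varepsilon=\tfrac13).$$
Here $e_1\ne0$ and $d=c/(6\xi_0)$. Put $X=Y+\nu/2$ in the first case and $X=Y-dp+\nu/2$ in the second. The limit becomes
$$(X,p)\longmapsto\big(\nu X-X^2+E(p),\ qp\big),\tag{9}$$
with $E=e_1p$ or $E=-dqp+4d^2p^2$, respectively.

In both cases $E$ is independent of $\nu$ and $E'(0)\ne0$. The unstable manifold of the origin under (9) is the graph of $X_\nu$. By Lemma 2, we fix $\nu\in(0,q^{-2})$ for which $X_\nu(p)/(1+p)$ is unbounded.

*Step 3: proof of (a) and (b).* Part (a) follows from the convergence to (9). The map $X\mapsto\nu X-X^2$ has the repelling fixed point $\nu-1$, whose other preimage is $1$, and $0$ attracts $(\nu-1,1)$. This picture persists for large $m$ and defines $U$. The product $\Pi$ converges geometrically on $U$.

By (8), $\chi$ is strictly monotone on $\overline U$, because $D_0(\xi,0)$ has positive derivative. So the value of $\chi$ at the repelling fixed point differs from $q(\lambda)$. An orbit starting close to either end of $U$ spends a long time near that fixed point, and the remaining factors of $\Pi$ contribute a bounded amount to $\log\Pi$. This proves (b).

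*Step 4: proof of (c).* Fix a small $\eta_0>0$. On the box $|\zeta|\le\eta_0$, $0\le w\le\eta_0$, for all large $m$, Taylor's formula gives
$$\Psi\le-\tfrac c2\zeta^2+C(\delta^2+w^{2/\iota}).\tag{10}$$
In the rescaled variables, this yields $Y'\le-Y^2/2+C(1+p^2)$. Also $0<p'\le2qp$ for $p>0$. Consequently, if $L$ is large, the following holds in the box for every $P>0$:
$$p\le P\ \text{ and }\ |Y|\ge L(1+P)\quad\Longrightarrow\quad |Y'|\ge2q|Y|\ge L(1+2qP).\tag{11}$$

By the choice of $\nu$, there is $P_0$ such that, for all large $m$, the unstable manifold of $O$ contains an arc starting at $O$ with two properties. First, $0<p\le P_0$ on the arc away from $O$. Second, $|Y|\ge L(1+P_0)$ at one of its points.

Apply $R$ repeatedly. By (11), as long as the arc stays in the box, its $j$th image has $p\le P_j=(2q)^jP_0$ and contains a point with $|Y|\ge L(1+P_j)$. So some image leaves the box. An image that is still in the box satisfies $w\le\delta P_j\le c\eta_0/L$. Hence the first image that leaves has $w\le2qc\eta_0/L<\eta_0$. It therefore has an initial subarc in the box that ends at $|\zeta|=\eta_0$.

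Take $L$ large compared with $1/\eta_0$, and then $m$ large. By (10), $R$ maps this subarc to an arc that joins $O$, where $s>0$, to a point with $s\le-\eta_1:=-c\eta_0^2/4$. Away from $O$, this arc lies in $0<w\le1/2$.

The number $\eta_1$ does not depend on $m$. By Lemma 1, there is a compact interval in $(-\eta_1,0)$ that some iterate of $\varphi$ maps diffeomorphically onto a neighbourhood of $s_*$. For small $\eta_2$, this neighbourhood contains $[s_*-2\eta_2,s_*+2\eta_2]$. By (4), for large $m$, the same iterate of $T_\lambda$ carries a subarc across $\Sigma$.

All three properties persist when $\lambda$ varies in a small interval $I$. □

From now on, $\eta_2$ is small and $m$ is large and fixed. After shrinking $I$, we choose analytic coordinates $(v,z)$ near $O$. Here $v=0$ is the unstable manifold, $z=w+O(w^2)$ is a function of $w$ and $\lambda$, and
$$R(v,z)=\big(v\,\alpha(v,z),\ q(\lambda)z(1+O(v))\big),\qquad |\alpha|\le\min_Iq(\lambda)^{-2}.\tag{12}$$

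**Lemma 4.** *There are $\lambda^*$ in the interior of $I$, arbitrarily small $z^*>0$, and an iterate $G(v,z,\lambda)\in\mathbb R^2$ of the point with coordinates $(v,z)$, with the following properties. The map $G$ is analytic near $(0,z^*,\lambda^*)$ and vanishes there. The vectors $\partial_zG$ and $\partial_\lambda G$ at that point are linearly independent.*

**Proof.** *Step 1: reaching a stable manifold.* Let $\tilde F$ be $F_\lambda$ followed by $y_2\mapsto-y_2$. The point $S=(0,s_*)$ is a saddle of $\tilde F$. Its multipliers are $-(1+2\varepsilon)$ along the $y_2$-axis and $1-2\lambda$ across it.

On $\Sigma$ we have $1<\gamma<3$, and $s'=-\varphi(s)+O(\lambda(1-w))$ with $\varphi'>1+\varepsilon$. So $\tilde F$ maps each side of $\Sigma$ beyond the opposite side. By nested subarcs, every arc that crosses $\Sigma$ contains a point whose orbit stays in $\Sigma$.

Along such an orbit, $y_1$ is multiplied at each step by a number in $(0,1-\lambda)$. Moreover,
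$$|s'-s_*|\ge(1+\varepsilon)|s-s_*|-Cy_1^2,$$
which forces $|s-s_*|\le Cy_1^2/\varepsilon$. Hence such orbits converge to $S$, uniformly for initial points in compact sets.

Near $S$, use the coordinates $(a,y_1)$, where $a$ is the vertical displacement from the stable manifold. Then
$$a'=a\,\alpha_1,\quad y_1'=y_1\alpha_2,\qquad \alpha_1(0,0)=-(1+2\varepsilon),\quad\alpha_2(0,0)=1-2\lambda .$$
Fix a small square $\mathcal V=\{|a|,|y_1|\le r\}$. By Lemma 1, choose $0<|a^*|<r/2$ such that $s_*+a^*$ is mapped to $0$ by an iterate $\varphi^{m_1}$. Shrink $I$ so that $\gamma\lambda\ne1$ at these $m_1$ steps on the $y_2$-axis.

Parametrize the arcs of Lemma 3(c) by $(z,\lambda)$, and let $Z$ be the compact set of parameters whose orbits stay in $\Sigma$. These orbits avoid the boundary of $\Sigma$. For a fixed large $j$, the set $Z$ is therefore locally the zero set of the analytic function $a\circ\tilde F^j$. It projects onto $I$ and omits the ends of the arcs.

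So $Z$ is a proper analytic subset, and it contains an analytic graph $z=z_0(\lambda)$. Near a generic point of this graph, with $t=z-z_0(\lambda)$, the $j$th iterate lies in $\mathcal V$ and has coordinates
$$a=t^{\,l}\,\tilde a(t,\lambda),\qquad y_1=\tilde y(t,\lambda),$$
where $l\ge1$, and $\tilde a,\tilde y$ are analytic and nonzero.

*Step 2: landing on the axis $y_2=0$.* Fix such a $\lambda$ and make $k$ more steps, choosing the parity of $k$ so that $a_k$ has the sign of $a^*$ for small $t>0$. As $t$ increases from $0$, the value $|a_k|$ runs from $0$ to $r$ while the orbit stays in $\mathcal V$. On this range, $t\to0$ and $y_{1,k}\to0$ as $k\to\infty$. Hence, for large $k$, there is a $t$ for which $m_1$ further steps land on $y_2=0$ with $y_1\ne0$. For these $t$, we have $a_k\to a^*$.

We claim that the map from $(t,\lambda)$ to the landing point has invertible derivative. Put $\ell_i=(\log|a_i|,\log|y_{1,i}|)$ and $\Delta_i=|a_i|+|y_{1,i}|$. Then
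$$\partial_t\ell_{i+1}=(\mathrm{Id}+O(\Delta_i))\,\partial_t\ell_i,$$
$$\partial_\lambda\ell_{i+1}=(\mathrm{Id}+O(\Delta_i))\,\partial_\lambda\ell_i+\Big(0,\frac{-2}{1-2\lambda}\Big)+O(\Delta_i).$$
Both coordinates change geometrically, so $\sum_i\Delta_i=O(r)$. For small $r$, all products of consecutive matrices above are therefore within $1/10$ of the identity.

Initially, $\partial_t\ell_0=(l/t,0)+O(1)$ and $\partial_\lambda\ell_0=O(1)$. It follows that the vectors
$$\frac tl\,\partial_t\ell_k\qquad\text{and}\qquad-\frac{1-2\lambda}{2k}\,\partial_\lambda\ell_k$$
are within $1/10+o(1)$ of $(1,0)$ and $(0,1)$, respectively.

View the last $m_1$ steps as a map from $\ell_k$ to $(y_2,\log|y_1|)$. Its derivative tends to an invertible triangular matrix, and its $\lambda$-derivative is bounded. The claim follows for large $k$.

*Step 3: moving along the axis to the origin.* By the inverse function theorem and Lemma 1, a small change of $(t,\lambda)$ moves the landing point to $(y_1,0)$ with $y_1$ an iterated preimage of $0$. On this axis, $\partial_\lambda F_\lambda=0$ and $DF_\lambda=\operatorname{diag}(\varphi'(y_1),1-\gamma)$. This matrix is invertible because $\gamma>\omega/\lambda>1$. The orbit therefore reaches the origin with invertible derivative in $(z,\lambda)$.

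Finally, replacing $z$ by $q(\lambda)^{-i}z$ and adding $i$ applications of $R$ makes $z^*$ as small as we wish. □

**Proof of Theorem 3.** Put $q_*=q(\lambda^*)$ and $\Lambda=\operatorname{diag}(\lambda^*,1)$. Let $\ell(\sigma)=\partial_\lambda G+\sigma\,\partial_zG$, with the derivatives taken at $(0,z^*,\lambda^*)$. By Lemma 4, $\ell=(\ell_1,\ell_2)$ parametrizes a line that misses the origin. For a large integer $k$ and a parameter $h>0$, set
$$\eta=h\,q_*^{-k/2},\qquad\lambda=\lambda^*+\eta,\qquad z=z^*+\eta\sigma,\qquad v=\eta^2\hat v .$$
Then $G=\eta\ell(\sigma)+O(\eta^2)$. By (2), one more step leads to the point
$$-\eta^{-1}\Big(\frac{\omega\Lambda\ell}{\langle\Lambda\ell,\ell\rangle}+O(\eta)\Big).$$
Up to sign, its coordinates are $s=\bar s(\sigma)+O(\eta)$ and $w=\eta^2(\bar w(\sigma)+O(\eta))$, where
$$\bar s=\frac{\ell_2}{\lambda^*\ell_1},\qquad \bar w=\Big(\frac{\langle\Lambda\ell,\ell\rangle}{\omega\lambda^*\ell_1}\Big)^2 .$$

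The function $\bar s$ is a nonconstant Möbius map, so it omits only one value of $\mathbb R\cup\{\infty\}$. It therefore maps some compact interval onto $\overline U$ or onto $-\overline U$. After a sign change, we may assume the former. On this interval, $\bar w$ is continuous and positive.

By Lemma 3(b), the analytic function $\Phi=\bar w\cdot(\Pi\circ\bar s)$ has the same limit, $0$ or $\infty$, at both ends of the interval. So $\Phi'$ changes sign at some interior point $\sigma_0$. Define $h_0>0$ by $h_0^2\Phi(\sigma_0)=z^*$.

Now apply $R$ another $k$ times. Let $h$ be near $h_0$, and let $(\sigma,\hat v)$ lie in a small complex neighbourhood of $\{\sigma_0\}\times[-1,1]$. After a bounded number of applications, the orbit enters the chart (12) with $z=O(\eta^2)$. From then on, $v$ decays geometrically and $z$ is multiplied by $q(\lambda)(1+O(v))$ at each application. Since $z^*$ is small, the orbit stays in the chart.

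We have $(q(\lambda)/q_*)^k\to1$, because $k\eta\to0$. Dominated convergence in the product of multipliers gives, uniformly,
$$z_k\longrightarrow h^2\Phi(\sigma),\qquad v_k=O(q_*^{-2k})=O(\eta^4).$$

We have thus constructed an iterate of $F_\lambda$ which reads
$$\mathcal R:(\sigma,\hat v)\longmapsto(\sigma',\hat v')=\Big(\frac{z_k-z^*}{\eta},\ \frac{v_k}{\eta^2}\Big).$$
By Cauchy's estimates, the first row of $D\mathcal R$ is $O(\eta^{-1})$ and the second row is $O(\eta^2)$. Hence $\det D\mathcal R\to0$. Moreover,
$$\big(\eta(\sigma'-\sigma),\ \ \hat v-\hat v',\ \ \eta\operatorname{tr}D\mathcal R\big)\longrightarrow\big(h^2\Phi(\sigma)-z^*,\ \ \hat v,\ \ h^2\Phi'(\sigma)\big)\tag{13}$$
uniformly.

Choose $h_-<h_0<h_+$ close to $h_0$, and then $\sigma_-<\sigma_0<\sigma_+$ sufficiently close to $\sigma_0$. On the box $[h_-,h_+]\times[-1,1]\times[\sigma_-,\sigma_+]$, the limit in (13) satisfies the Poincaré–Miranda conditions strictly. So, for large $k$, the left side of (13) has a zero.

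For the corresponding $\lambda$, the map $\mathcal R$ has a fixed point with trace $0$ and determinant of modulus less than $1$. Both eigenvalues then have modulus less than $1$. □

## 4. Slow Convergence Result

**Theorem 4.** *Let $\rho\in(0,4)\setminus\{2\}$. There are $\lambda\in(0,1)$, $K\ge1$, $u\in(0,1/K)$, and a bounded open set $\mathcal U\subset\mathbb R^2$ meeting the open positive quadrant, with the following property.*

*Let $A\ne0$ and $0\le\mu\le u$. Suppose that the spectrum of $AA^*/\|A\|^2$ lies in the disjoint union*
$$[0,\mu]\cup[\lambda-u,\lambda+u]\cup[1-u,1],$$
*and let $P_0,P_1,P_2$ be the corresponding spectral projections. Suppose also that*
$$P_0r_1\ne0,\qquad\frac{(\|P_1r_1\|,\|P_2r_1\|)}{\|P_0r_1\|}\in\mathcal U .\tag{14}$$
*If $|\rho_n-\rho|\le u$ and $0\le\theta_n\le u\|A^*r_n\|^2$ for all $n$, then the iteration (1) satisfies, for all $n$:*

(i) $\gamma_n\le K/\|A\|^2$ *and* $\|A^*r_n\|\ge\|A\|\,\|r_n\|/K$;

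(ii) $\|r_n\|\ge K^{-1}(1-K\mu)^{n-1}\|r_1\|$;

(iii) *if $A$ is invertible and $x^*=A^{-1}b$, then* $\|x_n-x^*\|\ge\frac34(1-K\mu)^{n-1}\|x_1-x^*\|$.

*Part (i) remains true if each update is perturbed by an arbitrary error $d_n$ with $\|Ad_n\|\le u\|r_n\|$.*

**Proof.** By scaling, assume that $\|A\|=1$. Take $\lambda$ from Theorem 3. The attracting cycle has a bounded open neighbourhood $\mathcal U$, invariant under sign changes, such that $0\notin\overline{\mathcal U}$ and $F_\lambda(\overline{\mathcal U})\subset\mathcal U$.

Put $y^n=(\|P_1r_n\|,\|P_2r_n\|)/\|P_0r_n\|$, and suppose that $y^n\in\mathcal U$. All constants below depend only on $\rho$, $\lambda$ and $\mathcal U$. By the spectral theorem,
$$\|A^*r_n\|^2=\|P_0r_n\|^2\big(\lambda(y^n_1)^2+(y^n_2)^2+O(u)\big).$$
Hence $\gamma_n=\gamma(y^n)+O(u)$, with $\gamma$ as in (2). This gives (i) at step $n$.

The operator $I-\gamma_nAA^*$ multiplies the norms of the three components of $r_n$ by
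$$1+O(u),\qquad|1-\gamma_n\lambda|+O(u),\qquad|1-\gamma_n|+O(u).$$
An error $d_n$ changes these norms by $O(u)\|P_0r_n\|$. Thus $y^{n+1}$ is within $O(u)$ of $F_\lambda(y^n)$, up to signs. For small $u$, it lies in $\mathcal U$, and (i) follows by induction.

Now let $d_n=0$. On the range of $P_0$, we have $I-\gamma_nAA^*\ge1-K\mu>0$. This gives (ii), since $\|r_1\|\le K\|P_0r_1\|$ for a suitable $K$.

For (iii), put $W=(AA^*)^{-1/2}$, so that $\|x_n-x^*\|=\|Wr_n\|$. Then
$$\|x_n-x^*\|\ge\|WP_0r_n\|\ge(1-K\mu)^{n-1}\|WP_0r_1\|.$$
Furthermore, $\|WP_0r_1\|\ge u^{-1/2}\|P_0r_1\|$, whereas $\|W(I-P_0)r_1\|\le C\|P_0r_1\|$. So $\|WP_0r_1\|\ge\frac34\|Wr_1\|$ for small $u$. □

Let $n_{1/2}$ be the number of steps needed to halve $\|x_n-x^*\|$. Part (iii) and Bernoulli's inequality give
$$n_{1/2}\ge\frac1{3K\mu}.\tag{15}$$
In any dimension $N\ge3$, choose the smallest eigenvalue of $AA^*/\|A\|^2$ in $(\mu/2,\mu)$ and the others in the two upper bands. Then $n_{1/2}\ge\kappa/(6K)$ on an open set of data $(A,b,x_1)$, and $\kappa$ is arbitrarily large.

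The proof is inductive, so its conclusions hold until the condition on $\theta_n$ first fails. By (i) and (ii), $\|A^*r_n\|\ge2\|A\|\|r_1\|/(3K^2)$ during the steps counted in (15). Hence (15) holds for every safeguard sequence $\theta_n\in(0,1)$, as in Theorem 1, once $\|A\|\|r_1\|$ exceeds a constant depending only on $\rho$.

## 5. Applications to Noisy and Random Data

We first consider inconsistent problems.

**Theorem 5.** *Let $\rho\in(0,4)\setminus\{2\}$ and $M>N\ge2$. Assume one of the following:*

(a1) $\rho_n=\rho$ *and* $\theta_n=0$;

(a2) $\rho_n\in(0,4)\setminus\{2\}$, $\rho_n\to\rho$, $\theta_n>0$ *and* $\theta_n\to0$.

*There is a nonempty open set of pairs $(A,b)\in\mathbb R^{M\times N}\times\mathbb R^M$, with $A$ injective and $b\notin\operatorname{ran}A$, that has the following property. For each such pair and all $x_1$ in a nonempty open set, the iterates (1) converge to a cycle, and they stay at a positive distance from the least-squares solution $x^*$.*

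**Proof.** Take $\lambda$ and the cycle from Theorem 3. Choose $A$ so that $A^*A$ has the eigenvalues $\lambda$, $1$ and $N-2$ copies of a small $\lambda'>0$. Choose $b$ at distance $1$ from $\operatorname{ran}A$.

Under (a1), the iteration on the plane through $x^*$ spanned by the first two eigenvectors is $F_\lambda$, in residual coordinates. The stepsize depends on the remaining coordinates only to second order. The additional multipliers of the cycle are therefore $\prod_j(1-\gamma_j\lambda')\in(0,1)$. So the cycle is attracting in $\mathbb R^N$. It avoids $x^*$ and persists for nearby $(A,b)$. This proves the result under (a1).

Under (a2), the update maps converge to the map of (a1) uniformly near the cycle. Hence there are $n_0$ and a neighbourhood of the cycle such that the iterates converge to the cycle whenever $x_{n_0}$ lies in that neighbourhood. It remains to show that each update map is onto.

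In the variable $e=x-x^*$, the update is continuous and odd. At infinity it equals
$$e-\frac{\rho_n\|Ae\|^2}{2\|A^*Ae\|^2}A^*Ae+o(\|e\|).$$
The homogeneous part can vanish at some $e\ne0$ only if $e$ is an eigenvector and $\rho_n=2$. So the update is proper, and it is onto by Borsuk's theorem that such an odd map has odd degree.

Finally, $x^*$ is a fixed point of every update, so an orbit that converges to the cycle never meets $x^*$. □

Condition (a2) includes the choices $\rho_n=1.5n/(n+1)$ and $\rho_n=3$, with $\theta_n=n^{-5}$, made in [3]. Theorem 5 does not contradict Theorem 1, which assumes consistency. For $\rho<2$ under (a1), the restriction $N\ge2$ is needed: when $N=1$, the iteration is the expanding map $\varphi$.

We next show that the slow behaviour is visible with random data.

**Theorem 6.** *Let $\rho\in(0,4)\setminus\{2\}$, and let $u$ be as in Theorem 4, decreased so that $[\rho-u,\rho+u]\subset(0,4)$. Let $|\rho_n-\rho|\le u$, $\theta_n=0$ and $x_1=0$, and let $b$ be a standard Gaussian vector in $\mathbb R^N$.*

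(i) *There is $c=c(\rho)>0$ such that, for all large $N$ and $\kappa_0$, there is a nonempty open set of $N\times N$ matrices with $\kappa_0<\kappa<2\kappa_0$ for which*
$$\mathbb P(n_{1/2}\ge c\kappa)\ge1-e^{-cN}.$$

(ii) *Let $N\ge3$ be fixed, and let $A$ be an $N\times N$ standard Gaussian matrix independent of $b$. There are $c,C>0$, depending on $\rho$ and $N$, such that*
$$c\,t^{-1/2}\le\mathbb P(n_{1/2}>t)\le C\,t^{-1/2}\qquad(t\ge1).$$

**Proof.** (i) Choose $\bar y\in\mathcal U$ with positive coordinates, and put $\mu=1/\kappa_0$. Place $N_0,N_1,N_2$ eigenvalues of $AA^*/\|A\|^2$ in $(\mu/2,\mu)$, $(\lambda-u,\lambda+u)$ and $(1-u,1]$, respectively. Choose these numbers so that $N_i/N_0\to\bar y_i^2$ for $i=1,2$.

The quantities $\|P_ib\|^2$ are chi-squared variables with $N_i$ degrees of freedom. By their concentration, (14) holds with probability at least $1-e^{-cN}$. Now apply (15).

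(ii) The singular values of $A$ have joint density proportional to
$$\prod_{i<j}|\sigma_i^2-\sigma_j^2|\;e^{-\sum_i\sigma_i^2/2}$$
(see [21]). Integrating over the smallest one gives $\mathbb P(\kappa>t)\le Ct^{-1/2}$. A direct expansion of (1) gives
$$\|x_{n+1}-x^*\|^2\le\Big(1-\frac{\rho_n(4-\rho_n)}{4\kappa}\Big)\|x_n-x^*\|^2 .$$
So $n_{1/2}\le C\kappa$, and the upper bound follows.

For the lower bound, restrict the $N-1$ largest singular values to a fixed small box of distinct values whose normalized squares lie in the two upper bands. The density is bounded below there as the smallest singular value tends to $0$. So the spectral condition of Theorem 4 holds, with $P_0$ of rank one, with probability at least $c\sqrt\mu$.

Given such an $A$, condition (14) has a fixed positive probability, because $b$ is isotropic. For large $t$, take $\mu=1/(4Kt)$ in (15). The remaining values of $t$ follow by monotonicity. □

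A method with $n_{1/2}=O(\sqrt\kappa)$ would have tail $O(t^{-1})$ in part (ii).

## 6. Conclusions

For every $\rho\in(0,4)\setminus\{2\}$, including Polyak's value $\rho=1$, the self-adaptive stepsize can lock into an attracting cycle on linear equations. In every dimension $N\ge3$, it then gains at most a constant factor over a fixed stepsize on open sets of arbitrarily ill-conditioned problems. Small perturbations of the parameters, as specified in Theorem 4, do not release it. On open sets of inconsistent problems and starting points, it does not find the least-squares solution.

For $\rho<2$, our construction gives no numerical values for $K$ and $u$. We expect $K$ to be very large and the spectral bands to be very narrow. The results therefore do not contradict the good performance reported in [3,9–12]. They show that no convergence bound of better order than $\kappa$ can hold for almost all data.
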